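\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pb}{\operatorname{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\widehat{m}}
\newcommand{\lo}{\underline{m}}
\newcommand{\up}{\overline{m}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\Beta}{\operatorname{Beta}}

\begin{document}

\title{Point process-based confidence bounds for nested sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error bars of nested sampling with $N$ live points are obtained by redrawing the unknown shrinkage ratios from the $\Beta(N,1)$ law. We study whether they are confidence bounds for the evidence when the likelihood is only assumed to be integrable and the termination rule is arbitrary. The upper bar, completed by the usual bound on the remainder, has at least its nominal coverage for every $N$. The lower bar has worst-case coverage zero for every $N$. We show that it is repaired by drawing the ratios from $\Beta(N-1,1)$, whose mean gives the unbiased weights of Walter (2017). The corrected bar of level $\alpha$ fails with probability at most $e\alpha\log(1/\alpha)$, for every $N\geq2$ and every likelihood. For $\alpha<1/2$ it fails with probability at most $\alpha+O(N^{-1/6})$, uniformly over all likelihoods whose prior median is at most half the evidence, however deep or heavy-tailed they are. No law $\Beta(N-c,1)$ with $c<1$ is uniformly calibrated. We also obtain unbiased estimators of the first $N$ powers of the evidence and a closed-form lower bound that is valid at its nominal level for every $N$.
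\end{abstract}

\section{Introduction}

Nested sampling \citep{skilling} computes the evidence of a Bayesian model, that is the mean $m=\E[X]$ of the likelihood $X=g(\mathbf U)$ when $\mathbf U$ follows the prior. A run with $N$ live points returns increasing likelihood values $X_1,X_2,\dots$ The prior mass above each of them is unknown, but the ratios of successive masses are independent $\Beta(N,1)$ variables. Skilling proposed to redraw these ratios many times, to recompute the quadrature for each draw, and to report the spread of the results. This simulation, or its first two moments \citep{keeton}, is the standard error analysis of the method.

It is not clear that such error bars cover $m$ with the announced probability: the true ratios determine the $X_i$, whereas the simulated ones are independent of them. The available results are of first order and concern a fixed likelihood. \citet{chopin} proved a Central Limit Theorem under smoothness assumptions. \citet{fowlie} showed by a Taylor expansion that the simulated spread approximately matches the spread of repeated runs, and found heavy-tailed examples where the reported error grows without bound. \citet{higson} proposed a bootstrap, and \citet{salomone} proved unbiasedness and consistency for a Sequential Monte Carlo variant. To our knowledge there is no coverage guarantee for the simulated bars at finite $N$, nor one that is uniform in the likelihood.

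On the other hand, when the same algorithm estimates a single probability, exact intervals follow from a Poisson law \citep{huber,guyader}. \citet{walter} carried this point process description over to the mean. He showed that the weights $(1-1/N)^i$ give an unbiased estimator, even for heavy-tailed $X$, and he dealt with termination by a random truncation. This removes the bias, but it does not tell the user of a single run where $m$ lies.

The goal of this paper is to answer that question. Every guarantee below holds simultaneously at all iterations, hence under any termination rule. We prove that 1) the upper error bar is a valid confidence bound; 2) the lower error bar can lie above $m$ with probability arbitrarily close to one, whatever $N$; 3) with $\Beta(N-1,1)$ ratios the lower bar satisfies an explicit guarantee for all $N$ and all likelihoods; and 4) its worst-case error probability, over a class with no restriction on depth or tails, tends to the nominal level, which is false for any smaller correction. Thus Walter's weights are also the critical ones for coverage.

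The first point is a short consequence of convexity and of the recent proof by \citet{vlassis} of a conjecture of \citet{gaffke}. The main results are the last two, for which convexity acts in the wrong direction. For 3) we adapt a maximal inequality of \citet{ming} to the point process, and connect it to the simulated ratios through a random matrix. For 4) we use Gaussian isoperimetry in place of a linearisation, which would not be uniform.

As in \citet{walter}, we assume throughout that conditional laws can be simulated exactly. Errors due to imperfect Markov chain moves are outside the scope of this work.

Section~\ref{s:ideal} defines the error bars and treats the upper one. Section~\ref{s:lower} studies the lower one. Section~\ref{s:term} applies the results to termination. All the proofs are in the Appendix.

\section{Ideal error bars}\label{s:ideal}

From now on $X$ is a non-negative random variable with mean $m\in(0,\infty)$, $p_x=\Pb[X>x]$ and $N\geq2$. We write $\Phi$ for the standard Gaussian \textit{cdf}.

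\subsection{Point process representation}

Let $Q(t)=\inf\{x\geq0: p_x<e^{-t}\}$ be the likelihood at depth $t\geq0$. A run of nested sampling is the superposition of $N$ independent increasing random walks, each of which is the image under $Q$ of a Poisson process with parameter $1$ \citep{guyader,walter}. Hence
\[
X_0=0,\qquad X_i=Q(T_i)\quad(i\geq1),
\]
where $T_1<T_2<\cdots$ is a Poisson process with parameter $N$. We denote its counting function by $M_t$. Atoms of $X$ are allowed, provided ties are broken by independent uniform labels. Walter's unbiased estimator is
\begin{equation}\label{eq:walter}
\m=\sum_{i\geq0}(X_{i+1}-X_i)\left(1-\frac1N\right)^i .
\end{equation}

Give the Stieltjes measure $\mathrm dQ$ the mass $Q(0)$ at $0$. Then $m=\int e^{-t}\dd Q(t)$, and we set
\[
\rho(\mathrm dt)=m^{-1}e^{-t}\dd Q(t),\qquad w(t)=\rho([t,\infty)).
\]
Thus $\rho$ is a probability measure on $[0,\infty)$, and every such measure arises from some $X$. For almost every $t$, $w(t)=\E[(X-Q(t))_+]/m$ is the fraction of the integral $\int p_x\dd x$ that remains at depth $t$.

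\subsection{Definition of the error bars}

Let $\ex_0,\ex_1,\dots$ be independent standard exponential variables, independent of the run, and let $S_i=\ex_1+\dots+\ex_i$. For $0\leq c<N$ the variables $e^{-\ex_i/(N-c)}$ are $\Beta(N-c,1)$. Put
\[
Y_n^c=\sum_{i=0}^{n-1}(X_{i+1}-X_i)\,e^{-S_i/(N-c)},\qquad Y^c=Y^c_\infty,\qquad B=e^{-\ex_0/N}.
\]
We write $\Pb^*$ and $\E^*$ for probability and expectation given $(T_i)_i$, and $q_\beta(Y)=\inf\{y:\Pb^*[Y\leq y]\geq\beta\}$.

\begin{definition}[Error bars]
Let $\alpha\in(0,1)$. The lower bar after $n\leq\infty$ iterations is
\[
\lo_n^c=q_\alpha(BY_n^c).
\]
The ideal upper bar is $\up_\infty=q_{1-\alpha}(Y^0)$. If $X\leq x_{\max}$ for a known $x_{\max}\leq\infty$, the upper bar after $n<\infty$ iterations is
\[
\up_n=q_{1-\alpha}\left(Y_n^0+(x_{\max}-X_n)e^{-S_n/N}\right).
\]
\end{definition}

For $c=0$ these are the quantiles of Skilling's simulation, applied to the lower and upper Riemann sums that bracket $m$. The factor $B$ accounts for the shift by one index between the two sums. For $c=1$ one has $\E^*[Y^1]=\m$, and we call $\lo_n^1$ the \emph{corrected} bar. The $\Beta(N-1,1)$ factors are also those of the Bayesian bootstrap for censored data with $N$ individuals at risk \citep{lo}.

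Since $Y_n^c$ increases to $Y^c$, the probability that the lower bar is ever wrong is
\begin{equation}\label{eq:risk}
r_N^c(X):=\Pb[\exists n<\infty:\lo_n^c>m]=\Pb[K^c<\alpha],\qquad K^c=\Pb^*[BY^c\leq m].
\end{equation}
Likewise $\up_n\geq\up_\infty$ for every $n$. It is therefore enough to study the complete run. As $M_t=i$ on $[T_i,T_{i+1})$, one has almost surely
\begin{equation}\label{eq:rep}
\frac{Y^c}{m}=\int e^{L_t}\rho(\mathrm dt),\qquad L_t=t-\frac{S_{M_t}}{N-c}.
\end{equation}
The L\'evy process $L$ does not depend on the law of $X$, and for $s>c-N$
\begin{equation}\label{eq:laplace}
\E\left[e^{sL_t}\right]=\exp\left(t\,\frac{s(s-c)}{N-c+s}\right).
\end{equation}
In particular $e^{L}$ is a martingale exactly when $c=1$.

\subsection{First properties}

\begin{proposition}[Validity of the upper bar]\label{p:upper}
For every law of $X$, every $N$ and every $\alpha\in(0,1)$,
\[
\Pb[\exists n\leq\infty:\up_n<m]\leq\alpha .
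\]
\end{proposition}

For a fixed law and large $N$, neither bar is conservative and the value of $c$ plays no role. The next statement is a rigorous form of the first-order analysis recalled in the Introduction.

\begin{proposition}[Fixed law]\label{p:fixed}
Assume that $X$ is not constant and that $\E[X^k]<\infty$ for some $k>1$. Let $v=\int_0^\infty w^2$, $z=\Phi^{-1}(1-\alpha)$ and $c\geq0$. As $N\to\infty$,
\[
r_N^c(X)\to\alpha,\qquad\Pb[\up_\infty<m]\to\alpha,\qquad\sqrt N\,(\up_\infty-\lo^c_\infty)\to2zm\sqrt v\ \text{ in probability}.
\]
\end{proposition}

\section{Lower error bar}\label{s:lower}

\subsection{Failure for heavy-tailed random variables}

The user chooses $N$ without knowing the law of $X$, so Proposition~\ref{p:fixed} is not a guarantee. For the usual lower bar there is none.

\begin{proposition}[Worst-case coverage zero]\label{p:fail}
Fix $N$ and $\alpha\in(0,1)$. For the Pareto law $p_x=1\wedge x^{-a}$, one has $r_N^0(X)\to1$ as $a\downarrow1$.
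\end{proposition}

The lower bar then ends up above the true value with probability close to one. For a complete run the rectangle and trapezoidal rules give larger sums than the lower Riemann sum, so they fail as well. The reason is that $\rho$ is spread over a long range of depths, along which the integral in \eqref{eq:rep} picks up the largest fluctuations of $L$.

\subsection{Finite number of live points}

We first extend \eqref{eq:walter} to higher powers. Let $\xi_1,\dots,\xi_N$ be the first states of the $N$ random walks, i.e.\ the initial live points. They are independent copies of $X$. Let $J_i$ be the index of the walk that produced $T_i$. The $J_i$ are independent and uniform on $\{1,\dots,N\}$, and independent of $(T_i)_i$. Moreover $\xi_j=X_{\sigma_j}$ with $\sigma_j=\min\{i:J_i=j\}$.

\begin{definition}[Power estimators]
Set $\m^{(0)}=1$ and $\m^{(k)}=\E^*[\xi_1\cdots\xi_k]$ for $1\leq k\leq N$.
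\end{definition}

Since $\sigma_1$ is geometric, $\m^{(1)}=\m$. In other words Walter's estimator is the conditional expectation of the classical Monte Carlo estimator given the merged run.

\begin{proposition}[Statistical properties of $\m^{(k)}$]\label{p:max}
One has $\E[\m^{(k)}]=m^k$, and for every $x>1$
\[
\Pb\left[\max_{0\leq k\leq N}\m^{(k)}/m^k\geq x\right]\leq\frac1x .
\]
\end{proposition}

\citet{ming} proved this inequality for the elementary symmetric means of independent variables. We use their demimartingale argument, which survives the conditioning because the run is monotone in each initial point.

Let $\m_n^{(k)}\leq\m^{(k)}$ be defined in the same way with $\xi_j\wedge X_n$ in place of $\xi_j$. Conditioning on the successive labels shows how to compute it: start from $a_k=X_n^k$ and, for $i=n-1,\dots,1$, replace simultaneously each $a_k$, $k\geq1$, by $(1-k/N)a_k+(k/N)X_ia_{k-1}$. Proposition~\ref{p:max} with $x=1/\alpha$ gives at once a lower bound that requires no simulation.

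\begin{corollary}[Closed-form lower bound]\label{c:closed}
For every law of $X$, every $N$ and every $\alpha\in(0,1)$,
\[
\Pb\left[\exists n:\max_{1\leq k\leq N}\left(\alpha\,\m_n^{(k)}\right)^{1/k}\geq m\right]\leq\alpha .
\]
\end{corollary}

The power estimators also control the negative moments of the corrected simulation.

\begin{lemma}\label{l:matrix}
Almost surely, for every $\theta\in[0,N)$,
\[
\E^*\left[(Y^1/m)^{-\theta}\right]\cdot\max_{0\leq k\leq N}\frac{\m^{(k)}}{m^k}\geq1 .
\]
\end{lemma}

The proof writes $Y^1_n$ as a quadratic form of an $N\times N$ random matrix built from uniformly oriented projections. Replacing them by coordinate projections produces the initial live points, and leaves the expected determinant unchanged. Together with the log-concavity of the \textit{cdf} of $\log(BY^1)$, this yields the first main result.

\begin{theorem}[Finite-sample guarantee]\label{t:finite}
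For every law of $X$, every $N\geq2$ and every $\alpha\in(0,1/e)$,
\[
r_N^1(X)\leq e\,\alpha\log(1/\alpha).
\]
\end{theorem}

For instance, the $0.3\%$ quantile of the corrected simulation is always a $95\%$ lower confidence bound. By Proposition~\ref{p:fail}, no quantile of the usual simulation has this property.

\subsection{Uniform calibration}

We now show that the factor $e\log(1/\alpha)$ disappears as $N$ grows, uniformly in the law of $X$. This cannot come from a Central Limit Theorem for the estimator: when $\rho$ charges depths of order $N$, the limits of \eqref{eq:rep} are exponential functionals of Brownian motion. What they retain is convexity and, for $c=1$, unit mean. These two properties suffice.

\begin{lemma}\label{l:gauss}
Let $W,W'$ be independent standard Brownian motions on a compact interval $[0,b]$. Let $\Psi:C([0,b])\to[0,\infty)$ be convex and continuous, with at most exponential growth, and assume that $\E[\Psi(W+W')]\leq1$. Put $\psi(x)=\Pb[\Psi(x+W')\leq1]$. Then $\Pb[\psi(W)<\beta]\leq\beta$ for every $\beta\in(0,1/2]$.
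\end{lemma}

Here $W$ stands for the noise of the run and $W'$ for that of the simulation.

\begin{theorem}[Uniform calibration]\label{t:unif}
There is a universal constant $C$ with the following property. For every law of $X$, every $N\geq2$ and every $\kappa\in[0,N]$, set
\[
V=\max\left(\kappa^2,\ N\int_0^Nw(t)^2\dd t\right).
\]
Then
\[
\Pb\left[\exists n:e^{-\kappa/N}\lo_n^1>m\right]\leq\alpha+CV^{-1/6}
\]
whenever the right-hand side is at most $1/2$.
\end{theorem}

No moment of $X$ appears in this bound, and deeper problems only make it smaller. With $\kappa=N^{1/3}$ it gives $\alpha+O(N^{-1/9})$ over all laws, at the price of a factor $e^{-N^{-2/3}}$, which is negligible against the width in Proposition~\ref{p:fixed}.

This factor is not needed in the situations for which nested sampling is designed. Let $\mathcal M$ be the set of laws such that $\Pb[X\leq m/2]\geq1/2$. For such a law and $t<\log2$ one has $Q(t)\leq m/2$, hence $w(t)\geq1/2$. Therefore $V\geq N/6$ even with $\kappa=0$.

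\begin{theorem}[Critical correction]\label{t:crit}
Let $\alpha\in(0,1/2)$ and $c\geq0$. Then
\[
\lim_{N\to\infty}\ \sup_{\mathcal M}r_N^c=\alpha\quad\text{if and only if}\quad c\geq1 .
\]
For $c\geq1$ the supremum is at most $\alpha+O(N^{-1/6})$. For $c<1$ its lower limit is strictly larger than $\alpha$. For $c=0$ it equals $1$ for every $N$.
\end{theorem}

\section{Application to termination}\label{s:term}

A union bound combines Proposition~\ref{p:upper} and Theorem~\ref{t:finite}.

\begin{corollary}[Arbitrary stopping criterion]\label{c:stop}
Compute the corrected lower bar at level $\alpha_-<1/e$ and the upper bar at level $\alpha_+$. For any random number of iterations $\tau$, which may depend on the run in any way,
\[
\Pb\left[\lo^1_\tau\leq m\leq\up_\tau\right]\geq1-\alpha_+-e\,\alpha_-\log(1/\alpha_-).
\]
\end{corollary}

Over $\mathcal M$, the last term can be replaced by $\alpha_-+O(N^{-1/6})$. One may therefore stop when the interval is narrow enough, when it no longer shrinks, or when the budget is spent. A bad criterion, such as one that misses a narrow spike of the likelihood, gives a wide interval but does not invalidate it. Algorithm~\ref{a:bars} gives the computation, which needs no additional call to $g$. Our statements concern exact quantiles, that is the limit of many replicas.

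\begin{algorithm}[ht]
\caption{Pseudo-code for the error bars}\label{a:bars}
\begin{algorithmic}
\Require $N$, $x_{\max}$, $\alpha_-$, $\alpha_+$, a number of replicas
\State For each replica: draw $B\sim\Beta(N,1)$ and set $S,y^-,y^+\gets0$
\For{$n=1,2,\dots$ until any criterion is met}
\State Get $X_n$ from one iteration of nested sampling
\For{each replica}
\State $y^-\gets y^-+(X_n-X_{n-1})e^{-S/(N-1)}$
\State $y^+\gets y^++(X_n-X_{n-1})e^{-S/N}$
\State Add a standard exponential variable to $S$
\EndFor
\State $\lo_n^1\gets$ quantile of order $\alpha_-$ of $By^-$
\State $\up_n\gets$ quantile of order $1-\alpha_+$ of $y^++(x_{\max}-X_n)e^{-S/N}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Some prior information such as $x_{\max}$ is necessary for a finite upper bound in finite time, by the argument of \citet{bahadur}. Indeed, one can make $m$ arbitrarily large by changing $Q$ beyond a depth that the algorithm is unlikely to reach. The lower bar needs no such information.
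\end{remark}

\begin{remark}
A valid lower bound can also be obtained by splitting the live points into several independent runs and applying the theorem of \citet{vlassis} to their unbiased estimators. This gives up the merging of the runs, which is what reduces the variance for heavy tails \citep{walter}, and it says nothing about the error bars of a single run.
\end{remark}

\section{Conclusion}

The two simulated error bars of nested sampling behave differently. The upper one is a confidence bound for every likelihood and every $N$. The lower one is not. Replacing $N$ by $N-1$ in the simulated shrinkage gives it a finite-sample guarantee and uniform asymptotic calibration, at no first-order cost in width, and no smaller correction achieves this calibration. These guarantees do not depend on the termination rule.

Two questions remain open. We have not proved that $r_N^1(X)\leq\alpha$ exactly at finite $N$ for the usual levels $\alpha$: Theorem~\ref{t:finite} loses a logarithmic factor, and the constant in Theorem~\ref{t:unif} is not explicit. It would also be useful to know what remains of these results when conditional sampling is only approximate.

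\section*{Appendix}

Besides textbook limit theorems, we use the following results.

\begin{itemize}
\item[(A)] \citep{vlassis} Let $\zeta_1,\dots,\zeta_k$ be independent and non-negative with means at most $1$. Let $(D_0,\dots,D_k)$ be independent of them and uniform on the simplex. Then $K=\Pb[\sum_{j=1}^kD_j\zeta_j\leq1\mid\zeta]$ satisfies $\Pb[K\leq\beta]\leq\beta$ for all $\beta\in[0,1]$. This is used only in the proof of Proposition~\ref{p:upper}.
\item[(B)] \citep{prekopa} Marginals of log-concave functions are log-concave.
\item[(C)] \citep{kwapien} If $W$ is a Gaussian vector in a separable Banach space and $f$ is convex and continuous with $f(W)$ integrable, then $\Pb[f(W)\leq\E f(W)]\geq1/2$.
\item[(D)] Let $W$ be a Brownian motion, $\|h\|=(\int\dot h^2)^{1/2}$ the Cameron--Martin norm, $\mathbb B$ its unit ball, and $A$ a closed set with $\Pb[W\in A]=\Phi(a)$. Then $\Pb[W\in A+z\mathbb B]\geq\Phi(a+z)$ for $z\geq0$ \citep{borell}. Also $\Pb[W+h\in A]\geq\Phi(a-\|h\|)$, by the Cameron--Martin formula and the Neyman--Pearson lemma.
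\item[(E)] \citep{kmt} Let $\Sigma_k$ be a random walk with centred steps of unit variance, whose moment-generating function is finite near $0$. It can be coupled with a Brownian motion $W$ so that $\Pb[\max_{k\leq n}|\Sigma_k-W(k)|>C_1\log n+x]\leq C_2e^{-C_3x}$ for all $n\geq1$ and $x\geq0$, with positive constants $C_1,C_2,C_3$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Assume first that $\rho$ is supported in some $[0,s]$, and put $a=N\int_0^s w$. By \eqref{eq:rep}, Jensen's inequality and Fubini's theorem,
\[
\log\frac{Y^0}{m}\geq\int L_t\,\rho(\mathrm dt)=\frac1N\Big(a-\sum_iw(T_i)\ex_i\Big).
\]
Hence $\Pb^*[Y^0\geq m]\geq K:=\Pb^*[\sum_iw(T_i)\ex_i\leq a]$. If $a=0$ then $K=1$.

Otherwise give the points $T_i\leq s$ independent uniform marks in $\{1,\dots,k\}$. Let $\zeta_j$ be $k/a$ times the sum of the $w(T_i)$ with mark $j$. The $\zeta_j$ are independent with mean $1$; let $K_k$ be their statistic in (A). With probability tending to one as $k\to\infty$ the marks are distinct, and then
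\[
K_k=\Pb^*\Big[\sum_iw(T_i)\ex_i\leq\frac ak\sum_{l=0}^k\ex_l\Big].
\]
The sum on the left has no atom at $a$, so $K_k\to K$ in probability. By (A), $\Pb[K<\beta]\leq\beta$ for all $\beta$. Letting $\beta\downarrow\alpha$ gives
\begin{equation}\label{eq:compact}
\Pb\big[\Pb^*[Y^0\geq m]\leq\alpha\big]\leq\alpha .
\end{equation}

In general, replace $Q(t)$ by $Q(t\wedge s)$, and denote the corresponding mean and simulated sum by $m_s$ and $Y_{(s)}$. Then $Y_{(s)}\leq Y^0$ and $m_s\uparrow m$. If $\up_\infty<m_s$ then $\Pb^*[Y_{(s)}\geq m_s]\leq\alpha$, so $\Pb[\up_\infty<m_s]\leq\alpha$ by \eqref{eq:compact}. Let $s\to\infty$ and recall that $\up_n\geq\up_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fixed}]
Markov's inequality gives $Q(t)=O(e^{t/k})$. Hence $\int e^{2\eta^2t}\rho(\mathrm dt)<\infty$ for some $\eta>0$, and $0<v<\infty$. One has
\[
|e^x-1-x|\leq\tfrac12x^2e^{|x|}\leq(\eta^2N)^{-1}e^{(\eta\sqrt N+1)|x|}.
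\]
By \eqref{eq:laplace}, for large $N$ and all $t$, $\E|e^{L_t}-1-L_t|\leq2(\eta^2N)^{-1}e^{2\eta^2t}$. Integrating against $\rho$ gives
\[
\sqrt N\,(Y^c/m-1)=A_N+A_N'+o_{\Pb}(1),
\]
where
\[
A_N=\frac1{\sqrt N}\Big(N\int_0^\infty w-\sum_iw(T_i)\Big),\qquad A_N'=\frac1{\sqrt N}\sum_iw(T_i)(1-\ex_i).
\]
The same expansion holds for $BY^c$. The variable $A_N$ is a normalised sum over the $N$ independent walks, so it converges in law to $\mathcal N(0,v)$. Since $w\leq1$ and $N^{-1}\sum_iw(T_i)^2\to v$, Lindeberg's theorem shows that the law of $A_N'$ under $\Pb^*$ converges in probability to $\mathcal N(0,v)$. Therefore
\[
\sqrt N(\up_\infty/m-1)=A_N+z\sqrt v+o_{\Pb}(1),\qquad\sqrt N(\lo^c_\infty/m-1)=A_N-z\sqrt v+o_{\Pb}(1).
\]
The three claims follow, because $\{K^c<\alpha\}=\{\lo_\infty^c>m\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fail}]
Put $\varepsilon=1-1/a=1/m$. Since $Q(t)=e^{t/a}$, one has $\rho(\mathrm dt)\geq\varepsilon(1-\varepsilon)e^{-\varepsilon t}\dd t$. Using $e^x\geq x_+$ in \eqref{eq:rep},
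\[
\frac{Y^0}m\geq\frac{1-\varepsilon}{e\sqrt\varepsilon}\int_0^1\left(\sqrt\varepsilon\,L_{s/\varepsilon}\right)_+\dd s .
\]
For $c=0$ the process $L$ is centred with variance $2t/N$. By Donsker's theorem the last integral converges in law to $\sqrt{2/N}\int_0^1W(s)_+\dd s$, which is almost surely positive. So $BY^0/m\to\infty$ in probability as $\varepsilon\to0$. Hence $\E[K^0]\to0$ and $\Pb[K^0<\alpha]\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:max}]
Unbiasedness follows from the independence of the $\xi_j$. Rescale so that $m=1$. Let $\mathcal A_k=\{\max_{l\leq k}\m^{(l)}\geq x\}$, so that $\mathcal A_0=\emptyset$. Each $\m^{(l)}$ is the average of $X_{\sigma_1}\cdots X_{\sigma_l}$ over the labels, hence a non-decreasing function of $(T_i)_i$.

Fix $k<N$. Condition on all the inter-arrival times of the $N$ Poisson processes, except the first one $\tau$ of process $k+1$. Increasing $\tau$ moves all the points of this process to the right, so no $T_i$ decreases. Thus $\one_{\mathcal A_k}$ and $\xi_{k+1}=Q(\tau)$ are both non-decreasing in $\tau$, while $\xi_1,\dots,\xi_k$ are fixed. Chebyshev's association inequality gives
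\[
\E\left[\m^{(k+1)}\one_{\mathcal A_k}\right]=\E\left[\xi_1\cdots\xi_{k+1}\one_{\mathcal A_k}\right]\geq\E\left[\xi_1\cdots\xi_k\one_{\mathcal A_k}\right]=\E\left[\m^{(k)}\one_{\mathcal A_k}\right].
\]
On $\mathcal A_{k+1}\setminus\mathcal A_k$ one has $\m^{(k+1)}\geq x$. Hence
\[
\E\left[\m^{(k+1)}\one_{\mathcal A_{k+1}}\right]\geq\E\left[\m^{(k)}\one_{\mathcal A_k}\right]+x\Pb[\mathcal A_{k+1}\setminus\mathcal A_k].
\]
Summing over $k$ gives $x\Pb[\mathcal A_N]\leq\E[\m^{(N)}]=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:matrix}]
Take $m=1$ and fix the run. Put $\lambda=\theta/N\in[0,1)$ and $x_i=1-\lambda+\lambda X_i>0$. With $P_i=e^{-S_i/(N-1)}$, summation by parts gives, for finite $n$,
\begin{equation}\label{eq:affine}
1-\lambda+\lambda Y_n^1=\sum_{i=1}^{n-1}x_i(P_{i-1}-P_i)+x_nP_{n-1}.
\end{equation}
For unit vectors $u_1,\dots,u_{n-1}\in\mathbb C^N$, let $A_i=I-u_iu_i^\dagger$ and define positive definite matrices by
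\[
H_n=x_nI,\qquad H_i=x_iu_iu_i^\dagger+A_iH_{i+1}A_i\quad(i=n-1,\dots,1).
\]

\emph{Step 1: the simulation is a quadratic form.} Let $f_0,u_1,\dots,u_{n-1}$ be independent and uniform on the unit sphere of $\mathbb C^N$, and let $f_i=A_if_{i-1}$. Then
\[
f_{i-1}^\dagger H_if_{i-1}=x_i\left(|f_{i-1}|^2-|f_i|^2\right)+f_i^\dagger H_{i+1}f_i .
\]
By unitary invariance the ratios $|f_i|^2/|f_{i-1}|^2$ are independent $\Beta(N-1,1)$ variables. So $f_0^\dagger H_1f_0$ has the law of \eqref{eq:affine}. For a fixed positive definite $H$, integrating $e^{-z^\dagger Hz}$ over $\mathbb C^N$ in polar coordinates gives $\E[(f_0^\dagger Hf_0)^{-N}]=1/\det H$. By Jensen's inequality,
\begin{equation}\label{eq:det}
\E^*\left[(1-\lambda+\lambda Y_n^1)^{-N}\right]=\E^*\left[\frac1{\det H_1}\right]\geq\frac1{\E^*[\det H_1]} .
\end{equation}

\emph{Step 2: the expected determinant.} In an orthonormal basis that contains $u_i$, one sees that
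\[
\det(yI+H_i)=(y+x_i)\,u_i^\dagger\operatorname{adj}(yI+H_{i+1})\,u_i .
\]
The vector $u_i$ is independent of $H_{i+1}$ and satisfies $\E[u_iu_i^\dagger]=I/N$. The trace of the adjugate is the derivative in $y$ of the determinant. So the polynomials $\chi_i(y)=\E^*[\det(yI+H_i)]$ satisfy
\[
\chi_n(y)=(y+x_n)^N,\qquad\chi_i(y)=(y+x_i)\,\chi_{i+1}'(y)/N .
\]
As in \citet{mss}, this recursion uses only the independence of the $u_i$ and their covariance. It is thus unchanged if $u_i$ is the $J_i$-th vector of the canonical basis. In that case $H_i$ is obtained from the diagonal matrix $H_{i+1}$ by overwriting its $J_i$-th entry with $x_i$. Therefore the diagonal entries of $H_1$ are $x_{\sigma_j\wedge n}\leq1-\lambda+\lambda\xi_j$. By exchangeability of the labels,
\[
\chi_1(0)\leq\E^*\prod_{j=1}^N(1-\lambda+\lambda\xi_j)=\sum_{k=0}^N\binom Nk\lambda^k(1-\lambda)^{N-k}\,\m^{(k)}\leq\max_k\m^{(k)} .
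\]

\emph{Step 3.} Insert this bound in \eqref{eq:det} and let $n\to\infty$ by dominated convergence. Finally $1-\lambda+\lambda y\geq y^\lambda$, so $(1-\lambda+\lambda Y^1)^{-N}\leq(Y^1)^{-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Take $m=1$. Since $\E[Y^1]=1$, the variable $Y^1$ is finite almost surely. For finite $n$, the set of $(s,\ex_0,\dots,\ex_{n-1})$ such that $e^{-s}BY_n^1\leq1$ is convex, because $e^{-s}BY_n^1$ is a non-negative combination of exponentials of linear forms. By (B), $s\mapsto\Pb^*[BY_n^1\leq e^s]$ is log-concave. So is its pointwise limit $F(s)=\Pb^*[BY^1\leq e^s]$. The function $F$ is positive, since $B$ can be arbitrarily small, and it tends to $1$ at $+\infty$.

Suppose that $K^1=F(0)<\alpha$. A supporting line of $\log F$ at $0$ has a slope $h>0$, and $F(s)\leq\alpha e^{hs}$ for all $s$. Equivalently, $\Pb^*[(BY^1)^h\leq y]\leq\alpha y$ for all $y>0$. With $b=1-1/\log(1/\alpha)\in(0,1)$, this gives
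\[
\E^*\left[(BY^1)^{-hb}\right]\leq\int_0^{1/\alpha}y^{-b}\alpha\dd y=\frac{\alpha^b}{1-b}=e\alpha\log(1/\alpha).
\]
Since $B$ is independent of $Y^1$ and $\E[B^{-\theta}]=\infty$ for $\theta\geq N$, necessarily $hb<N$. As $B\leq1$, Lemma~\ref{l:matrix} with $\theta=hb$ yields
\[
\max_k\m^{(k)}\geq\frac1{e\alpha\log(1/\alpha)}>1 .
\]
Proposition~\ref{p:max} and \eqref{eq:risk} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gauss}]
The function $\bar\Psi(x)=\E[\Psi(x+W')]$ is convex and continuous, and $\E[\bar\Psi(W)]\leq1$. By (C), the closed set $A=\{\bar\Psi\leq1\}$ satisfies $\Pb[W\in A]\geq1/2$. By (C) again, now applied to $\Psi(x+\cdot)$, one has $\psi(x)\geq1/2$ for every $x\in A$.

Let $z=\Phi^{-1}(1-\beta)\geq0$. The second inequality in (D) gives $\psi\geq\Phi(-z)=\beta$ on $A+z\mathbb B$. The first one gives $\Pb[W\in A+z\mathbb B]\geq1-\beta$.
\end{proof}

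\begin{proof}[Proof of Theorem~\ref{t:unif}]
Write $N'=N-1$ and $\eta=V^{-1/6}$. We shall take $C\geq6$, so we may assume that $\alpha+6\eta\leq1/2$. In particular $\eta\leq1/12$. Note also that $V\leq N^2$. We use the time $u=Nt$. Then $\Pi(u)=M_{u/N}$ is a Poisson process with parameter $1$, and we let $\nu$ be the image of $\rho$ under $t\mapsto Nt$.

\emph{Step 1: a coupling that depends neither on $N$ nor on $X$.} Apply (E) separately to $k-\Pi(k)$ and to $k-S_k$. This gives Brownian motions $W,W'$ such that the pairs $(\Pi,W)$ and $(S,W')$ are independent. Set
\[
D(u)=S_{\Pi(u)}-u+W(u)+W'(u),\qquad R=\sup_{u\geq0}\frac{|D(u)|}{(1\vee u)^{3/10}} .
\]
We claim that $\E[R^{10}]<\infty$. Write $D(u)$ as
\[
\big[\Pi(u)-u+W(u)\big]+\big[S_{\Pi(u)}-\Pi(u)+W'(\Pi(u))\big]+\big[W'(u)-W'(\Pi(u))\big],
\]
and take suprema over $u\leq b=2^j$.

The first term has $L^{10}$ norm $O(\log2b)$, by (E) and because the oscillations of $\Pi$ and $W$ on unit intervals have exponential tails. So has the second term, by (E) conditionally on $\Pi$. For the third term let $\Delta=1+\sup_{u\leq b}|\Pi(u)-u|$. Given $\Pi$, this term is bounded by the largest oscillation of $W'$ over at most $b$ intervals of length at most $3\Delta$. Its conditional $L^{10}$ norm is thus $O(\sqrt{\Delta\log2b})$, and $\E[\Delta^5]=O(b^{5/2})$ by Doob's inequality.

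Hence $\sup_{u\leq2^j}|D(u)|$ has $L^{10}$ norm $O((j+1)2^{j/4})$. Since $3/10>1/4$, summing over $j\geq0$ proves the claim.

\emph{Step 2: a good event.} Let
\[
\mathcal G=\{R\leq V^{1/30}\}\cap\Big\{\sup_{t\geq N^2}L_t\leq-1\Big\}.
\]
By \eqref{eq:laplace} with $c=1$, the process $e^{L/2}$ is a supermartingale, and
\[
\Pb\Big[\sup_{t\geq N^2}L_t>-1\Big]\leq e^{1/2}\exp\Big(-\frac{N^2}{4N-2}\Big)\leq2e^{-N/4}.
\]
Since $N\geq\sqrt V$, Step 1 and Markov's inequality give $\Pb[\mathcal G^c]\leq C_0\eta^2$ with a universal $C_0$.

\emph{Step 3: the errors are small shifts.} Put $\delta=V^{1/3}/N'$ and
\[
h_1(u)=V^{1/30}\left(u^{3/10}-V^{3/10}\right)_+,\qquad h_2(u)=\frac u{NN'} .
\]
Their Cameron--Martin norms on $[0,N^3]$ satisfy $\|h_1\|\leq\eta$ and $\|h_2\|=\sqrt N/N'\leq2\eta$. The definition of $D$ gives
\[
L_{u/N}=\frac{W(u)+W'(u)+h_2(u)-D(u)}{N'}-\frac u{N'^2}.
\]
On $\mathcal G$ one has $|D|\leq V^{1/3}+h_1$, so that
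\begin{equation}\label{eq:path}
L_{u/N}\leq\delta+\frac{(W+W'+h_1+h_2)(u)}{N'}-\frac u{N'^2}.
\end{equation}

To absorb $\delta$, we construct a function $h_3$ such that
\begin{equation}\label{eq:h3}
\|h_3\|\leq2\eta,\qquad0\leq h_3\leq N',\qquad e^{\delta-\kappa/N}\int e^{-h_3/N'}\dd\nu\leq1 .
\end{equation}
If $V=\kappa^2$, then $\delta=\eta\kappa/N'\leq\kappa/N$ and we take $h_3=0$. Otherwise $V=\int_0^{N^2}w(s/N)^2\dd s$, and we take
\[
h_3(u)=2V^{-2/3}\int_0^{u\wedge N^2}w(s/N)\dd s .
\]
Then $\|h_3\|=2\eta$, and $h_3\leq2\eta N\leq N'$ by the Cauchy--Schwarz inequality. Fubini's theorem gives $\int h_3\dd\nu=2V^{1/3}$. Since $e^{-x}\leq1-x/2$ on $[0,1]$, it follows that $\int e^{-h_3/N'}\dd\nu\leq1-\delta\leq e^{-\delta}$. This proves \eqref{eq:h3}.

\emph{Step 4: conclusion.} For $x\in C([0,N^3])$ define
\[
\Psi(x)=e^{\delta-\kappa/N}\left[\int_{[0,N^3]}\exp\left(\frac{x(u)-h_3(u)}{N'}-\frac u{N'^2}\right)\nu(\mathrm du)+e^{-1}\nu\big((N^3,\infty)\big)\right].
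\]
The variable $W(u)+W'(u)$ has variance $2u$, and $e^{-1}\leq e^{-h_3/N'}$. So \eqref{eq:h3} gives $\E[\Psi(W+W')]\leq1$, and Lemma~\ref{l:gauss} applies to $\Psi$.

Let $h=h_1+h_2+h_3$, so that $\|h\|\leq5\eta$. On $\mathcal G$, by \eqref{eq:rep} and \eqref{eq:path},
\[
e^{-\kappa/N}BY^1/m\leq\Psi(W+W'+h).
\]
Condition on $(\Pi,W)$. This leaves the $\Pb^*$-law of $BY^1$ unchanged, and $W'$ remains a Brownian motion. By (D), $\psi(W+h)\geq\psi(W)-\|h\|$. Hence
\[
\Pb^*\left[e^{-\kappa/N}BY^1\leq m\right]\geq\psi(W)-5\eta-\Pb[\mathcal G^c\mid\Pi,W].
\]
As in \eqref{eq:risk}, the event in the theorem is that the left-hand side is smaller than $\alpha$. It implies that $\psi(W)<\alpha+6\eta$ or that $\Pb[\mathcal G^c\mid\Pi,W]>\eta$. By Lemma~\ref{l:gauss} and Markov's inequality, its probability is at most $\alpha+(6+C_0)\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:crit}]
For $c\geq1$ one has $Y^c\leq Y^1$. The upper bound is then Theorem~\ref{t:unif} with $\kappa=0$ and $V\geq N/6$. Proposition~\ref{p:fixed}, applied to any bounded law in $\mathcal M$, shows that the limit is $\alpha$. For $c=0$ use Proposition~\ref{p:fail}: the Pareto law has median $2^{1/a}<2$, so it belongs to $\mathcal M$ when $a$ is close to $1$.

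Now let $c<1$ and $\lambda>0$. For $N>\lambda^2$ consider the law defined, up to scale, by
\[
\rho=\left(1-\lambda N^{-1/2}\right)\delta_1+\lambda N^{-1/2}\delta_N ,
\]
where $\delta_t$ is the Dirac mass at $t$. It belongs to $\mathcal M$, since $\Pb[X=0]=1-1/e$. Decompose
\[
L_t=\frac{Nt-M_t}N+\frac{M_t-S_{M_t}}N-\frac{cS_{M_t}}{N(N-c)}
\]
and consider the vector $(\sqrt NL_1,L_N)$. The contribution of the first terms depends only on the run, and converges in law to a standard Gaussian pair $(G_1,G_2)$. Since $M_1/N\to1$ and $M_N/N^2\to1$, the $\Pb^*$-law of the contribution of the second terms converges in probability to that of a standard Gaussian pair $(G_1',G_2')$. The contribution of the third terms tends to $(0,-c)$. Moreover, by \eqref{eq:rep},
\[
\sqrt N\,(BY^c/m-1)=\sqrt NL_1+\lambda\left(e^{L_N}-1\right)+o_{\Pb}(1).
\]

Let $\Xi_y=e^{y+G_2'-c}-1$, and let $F_y$ be the \textit{cdf} of $G_1'+\lambda\Xi_y$. The function $F_y(x)$ is continuous in $(x,y)$ and strictly increasing in $x$. It follows that $K^c$ converges in law to $F_{G_2}(-G_1)$. With $\gamma_\lambda(y)=F_y^{-1}(\alpha)$, the portmanteau theorem gives
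\[
\liminf_{N\to\infty}\ \sup_{\mathcal M}r_N^c\geq\Pb[F_{G_2}(-G_1)<\alpha]=\E\left[\Phi(\gamma_\lambda(G_2))\right].
\]

The quantile solves $\E[\Phi(\gamma_\lambda(y)-\lambda\Xi_y)]=\alpha$. Thus $\gamma_0=\Phi^{-1}(\alpha)$, and by implicit differentiation the derivative of $\gamma_\lambda(y)$ at $\lambda=0$ is $\E[\Xi_y]=e^{y+1/2-c}-1$. Also $\gamma_\lambda(y)\geq\gamma_0-\lambda$, because $\Xi_y\geq-1$. Fatou's lemma therefore applies and gives
\[
\liminf_{\lambda\downarrow0}\frac{\E[\Phi(\gamma_\lambda(G_2))]-\alpha}\lambda\geq\Phi'(\gamma_0)\left(e^{1-c}-1\right)>0 .
\]
Choosing $\lambda$ small enough concludes the proof.
\end{proof}

\end{document}
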